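\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem Statement}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mils}{h_\text{max}}
\newcommand{\Sg}{S_\text{greedy}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Constants for the Risk of Myopic\\ Bayesian Active Learning for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does an active learner lose by looking only one label ahead? For Bayesian linear regression with maximum initial leverage score (MILS) at most $h$, \citet{mussmann} showed that the greedy algorithm's risk is at most $h+1.582$ times the optimal risk, and gave examples with ratio $(1+h)/5$. We prove that the worst-case ratio is $h+\ln 4-\Theta(1/h)$ as $h\to\infty$, where $\ln 4\approx1.386$. Our upper bound improves on the earlier one for every $h$, and it is below $h+\ln4$ once $h\ge7$. Our lower bound is within $10/(1+h)$ of $h+\ln 4$. The proof replaces approximate submodularity by an orthogonality property of successive posterior covariances.
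\end{abstract}

\section{Introduction}

A myopic active learner always requests the label that most reduces its current risk. In Bayesian linear regression the risk depends only on which inputs have been labeled. The myopic learner is then the greedy algorithm for $A/V$-optimal design, and the cost of not planning is the approximation ratio of that algorithm.

\citet{mussmann} bounded this ratio by $\mils+1/(1-1/e)$, where $\mils$ is the largest leverage score of a candidate under the prior. The same paper constructs problems with ratio $(1+\mils)/5$, and reports numerically that the denominator in that construction can be lowered to about $3.23$ but no further. The order of growth is therefore known, while both constants in the upper bound are left undetermined. The bound comes from a submodularity ratio that the same paper shows to be tight, so a sharp answer needs other information about the risk.

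We determine both constants for large $\mils$, along with the order of the next term.
\begin{itemize}
\item \textbf{Improved risk guarantee.} The ratio is always at most $\mils+\ln4+\frac1{9(1+\mils)}$. In this bound, $\mils$ can be replaced by the \emph{average} initial leverage score of an optimal set. For $\mils\ge7$, the ratio is at most $\mils+\ln4-\frac1{100(1+\mils)}$.
\item \textbf{Matching hard instances.} For every $h>0$, the worst-case ratio over problems with $\mils\le h$ is at least $\max\{1+h,\ h+\ln4-\frac{10}{1+h}\}$, however ties are broken. Thus neither the slope $1$ nor the constant $\ln4$ can be lowered.
\end{itemize}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:background} reviews earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:example} compares them numerically with the previous ones.

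\section{Problem Statement}\label{sec:problem}

We use the formulation of \citet{mussmann}.

\begin{problem}\label{problem}
The input consists of vectors $v_1,\dots,v_n\in\mathbb R^d$, a positive definite $\Lambda\in\mathbb R^{d\times d}$, and a budget $1\le k\le n$. Among sets $S\subset[n]$ with $|S|=k$, minimize the risk
\[
f(S)=\tr(A_S^{-1}),\qquad A_S=\Lambda+\sum_{i\in S}v_iv_i^\top .
\]
\end{problem}

Let $S^\star$ be a minimizer. The initial leverage scores are $h_i=v_i^\top\Lambda^{-1}v_i$, and the MILS is $\mils=\max_ih_i$.

\subsection{Greedy Algorithm}

Starting from $S_0=\emptyset$, the greedy algorithm computes
\[
i_t\in\arg\min_{i\notin S_{t-1}}f(S_{t-1}\cup\{i\}),\qquad S_t=S_{t-1}\cup\{i_t\}\qquad(t=1,\dots,k)
\]
and returns $\Sg=S_k$. We study its worst-case ratio
\[
\rho(h)=\sup\left\{\frac{f(\Sg)}{f(S^\star)}:\ \text{problems with }\mils\le h\right\},
\]
where $n$, $d$ and $k$ are unrestricted. Our upper bounds allow arbitrary tie-breaking, and no ties occur in our hard instances.

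\section{Background and Related Work}\label{sec:background}

\subsection{Bayesian Linear Regression and Experimental Design}

Take a prior $\mathcal N(0,\Lambda^{-1})$ on the regression coefficients and labels with unit Gaussian noise. After labeling $S$, the posterior covariance is $A_S^{-1}$, so $f$ is the Bayesian $A$-optimality criterion \citep{chaloner}. The average predictive variance on test inputs that span $\mathbb R^d$ ($V$-optimality) takes the same form after a linear change of variables, which preserves the $h_i$. Choosing one label at a time by such criteria is a classical approach to active learning \citep{mackay}.

\subsection{Approximate Submodularity and A/V-Optimal Design}

Greedy maximization of a nonnegative monotone submodular function attains a $1-1/e$ fraction of the optimum \citep{nemhauser}. \citet{das2018} extend this to $1-e^{-\gamma}$ for functions with submodularity ratio $\gamma$. For general functions this factor cannot be improved with polynomially many queries \citep{harshaw}, and refinements use further parameters such as curvature \citep{bian,neagu}. \citet{bian} and \citet{chamon} give guarantees of this kind for the risk reduction $f(\emptyset)-f(S)$.

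The closest work, and the best earlier bound on $\rho(h)$ that we know, is that of \citet{mussmann}. It shows that the reciprocal risk $1/f$ has submodularity ratio at least $1/(1+\mils)$ and deduces
\begin{equation}\label{eq:old}
\rho(h)\le\frac1{1-e^{-1/(1+h)}}\le h+\frac1{1-1/e}.
\end{equation}
The middle expression equals $\frac12+\frac12\coth\frac1{2(1+h)}$, so it exceeds $h+\frac32$ for every $h$. We take from that paper the use of the reciprocal risk and the one-step estimate \eqref{eq:gain} below.

\subsection{Greedy Sparse Approximation}

Analyses of orthogonal matching pursuit bound the progress of a step through the $\ell_1$ norm of the target coefficients that have not yet been selected, and compare their $\ell_2$ norm with the remaining error \citep{shalev,zhang}. Lemma~\ref{lem:geometry}(a), and Lemma~\ref{lem:geometry}(b) with $\lambda=0$, are analogues of these two facts for the risk. Our hard instances are built from instances of forward regression. They use variables that become useful only after another variable is selected, which are known there as suppressors \citep{das2008}.

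\section{Upper Bound}\label{sec:upper}

Throughout this section, fix $h\ge\mils$ and write
\[
F(S)=1/f(S),\qquad H=1+h,\qquad\gamma=1/H,\qquad c=\ln4-1=0.38629\ldots
\]
Our main lemma reduces a risk guarantee to inequalities in two real variables.

For $\nu\ge0$ and $s\in[0,1]$, let $\varphi_\nu(s)$ be the unique root in $[0,1]$ of
\[
\varphi-\nu(1-\varphi^2)=s,
\]
and put $\mu_\nu(s)=1-\varphi_\nu(s)^2$. The root is nondecreasing in both $\nu$ and $s$, with $\varphi_0(s)=s$ and $\varphi_\nu(1)=1$.

\begin{lemma}\label{lem:main}
Let $R\ge1$ and $\lambda,\ell\ge0$. Let $a\in C^1[0,1]$ be concave and nonincreasing, with $a(0)=1$ and $a(1)=0$. Define
\[
Q_\lambda(s,\xi)=1-(\lambda\ell)^2\mu_{\lambda\ell}(s)+2a'(s)\,\xi
+\gamma\left(R-\frac{a(s)^2}{\mu_{\lambda\ell}(s)}+2\lambda a(s)\right)\xi^2,
\]
where the quotient is read as $0$ at $s=1$. Suppose that for all $s\in[0,1]$,
\begin{equation}\label{eq:cert}
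Q_0(s,\xi)\ge0\ \text{ for all }\xi>\ell,\qquad\text{and}\qquad Q_\lambda(s,\xi)\ge0\ \text{ for all }\xi\ge0.
\end{equation}
Then $F(S^\star)-F(\emptyset)\le R\,\big(F(\Sg)-F(\emptyset)\big)$.
\end{lemma}

We apply the lemma to the functions
\begin{equation}\label{eq:family}
a_\theta(s)=1-s+2\theta\big(\ln(1+s)-s\ln2\big),\qquad0\le\theta\le\tfrac12,
\end{equation}
which are concave and decrease from $1$ to $0$.

\begin{proposition}\label{prop:all}
For $0<\gamma\le1$, condition \eqref{eq:cert} holds with $R=H+c+\gamma/9$, $a=a_{\gamma/2}$ and $\lambda=\ell=0$.
\end{proposition}

\begin{proposition}\label{prop:large}
For $0<\gamma\le1/8$, condition \eqref{eq:cert} holds with $R=H+c-\gamma/100$, $a=a_{\gamma/2-\gamma^2/4}$, $\lambda=7\gamma/20$ and $\ell=8/7$.
\end{proposition}

Both are proved in Appendix~\ref{app:upper}. Since $R\ge1$, the conclusion of Lemma~\ref{lem:main} implies $F(S^\star)\le R\,F(\Sg)$. As $H+c=h+\ln4$, we obtain our main result.

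\begin{theorem}\label{thm:upper}
For every problem with $\mils\le h$,
\begin{equation}\label{eq:upper1}
\frac{f(\Sg)}{f(S^\star)}\le h+\ln4+\frac1{9(1+h)}.
\end{equation}
If $h\ge7$, then moreover
\begin{equation}\label{eq:upper2}
\frac{f(\Sg)}{f(S^\star)}\le h+\ln4-\frac1{100(1+h)}.
\end{equation}
\end{theorem}

Because $\ln4+\frac19<\frac32$, the theorem is strictly stronger than both bounds in \eqref{eq:old} for every $h$.

\subsection{Geometry of the Greedy Path}

Write $F_t=F(S_t)$, $\eps_t=\sqrt{F_t-F_{t-1}}$ and $N=F(S^\star)-F_0$. Part (a) of the next lemma compares the greedy choice with the unselected points of $S^\star$. Part (b) with $\lambda>0$ also compares it with the points that the algorithm itself selects later. This second comparison is what brings \eqref{eq:upper2} below $h+\ln4$.

\begin{lemma}\label{lem:geometry}
There are reals $g_1,\dots,g_k$ and $\beta_1,\dots,\beta_n\ge0$, with $\beta_i=0$ for $i\notin S^\star$, such that the following hold.
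\begin{enumerate}
\item[(a)] For $1\le t\le k$,
\[
N-\sum_{j<t}\eps_jg_j\le\eps_tL_t,\qquad\text{where }L_t=\sqrt H\sum_{i\notin S_{t-1}}\beta_i .
\]
\item[(b)] Let $\lambda,\bar\eps\ge0$. Let $t_0$ be the first step with $\eps_{t_0}\le\bar\eps$, or $k+1$ if there is none, and put $\lambda_t=\lambda\mathbf 1[t\ge t_0]$. For $0\le m\le k$,
\[
\sum_{t\le m}(g_t+\lambda_t\eps_t)^2+\sum_{i\notin S_m}\beta_i^2
\le N+\sum_{t\le m}\left(2\sqrt H\lambda_t\bar\eps\,\beta_{i_t}+H\lambda_t^2\bar\eps^2\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_S=F(S)A_S^{-1}$, a symmetric matrix of trace one, and let $r_S(i)=X_Sv_i$. In the Euclidean space $\mathbb R^{d\times d}\oplus(\mathbb R^d)^n$, define
\[
e_S=\Big(\Lambda^{1/2}X_S,\ \big(\mathbf 1[i\in S]\,r_S(i)\big)_{i\in[n]}\Big).
\]
Then $\ip{e_S}{e_T}=\tr(X_SA_{S\cap T}X_T)$, while $\tr(X_SA_TX_T)=F(T)\tr(X_S)=F(T)$. Subtracting,
\begin{equation}\label{eq:identity}
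F(T)-\ip{e_S}{e_T}=\sum_{i\in T\setminus S}\ip{r_S(i)}{r_T(i)}\qquad\text{for all }S,T\subset[n].
\end{equation}
In particular, if one of the two sets contains the other, then $\ip{e_S}{e_T}$ is the value of $F$ on the smaller one.

Use the subscripts $t$ and $\star$ for $S_t$ and $S^\star$. By the last observation, $e_0$ and the increments $e_t-e_{t-1}$ are pairwise orthogonal, with squared norms $F_0$ and $\eps_t^2$. Write $e_t-e_{t-1}=\eps_tq_t$, where $q_t$ is a unit vector, or $q_t=0$ if $\eps_t=0$. Set
\[
g_t=\ip{e_\star}{q_t},\qquad\beta_i=\mathbf 1[i\in S^\star]\,\|r_\star(i)\|.
\]

Let $S=S_{t-1}$ and $i\notin S$. The Sherman--Morrison formula, $A_S\succeq\Lambda$, the monotonicity of $f$, and the greedy rule give
\begin{equation}\label{eq:gain}
\begin{split}
\|r_{t-1}(i)\|^2&=(1+v_i^\top A_S^{-1}v_i)\,\frac{f(S)-f(S\cup\{i\})}{f(S)^2}\\
&\le(1+h_i)\big(F(S\cup\{i\})-F(S)\big)\le(1+h_i)\eps_t^2\le H\eps_t^2 .
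\end{split}
\end{equation}
Take $S=S_{t-1}$ and $T=S^\star$ in \eqref{eq:identity}. The left side is $N-\sum_{j<t}\eps_jg_j$, and the right side is at most $\eps_tL_t$ by \eqref{eq:gain}. This proves (a).

For (b), form a vector $y$ from $e_\star$ in two steps. First set to zero the blocks $i\notin S_m$. Then add $\lambda r_{t_0-1}(i_t)$ to block $i_t$ for each $t$ with $t_0\le t\le m$. By \eqref{eq:gain}, each added vector has norm at most $\sqrt H\lambda\bar\eps$. Hence
\[
\|y\|^2\le F(S^\star)-\sum_{i\notin S_m}\beta_i^2+\sum_{t\le m}\left(2\sqrt H\lambda_t\bar\eps\,\beta_{i_t}+H\lambda_t^2\bar\eps^2\right).
\]
For $t\le m$, the vector $e_t$ vanishes on the blocks $i\notin S_m$. So \eqref{eq:identity} with $S=S_{t_0-1}$ and $T=S_t$ gives
\[
\ip y{e_t}=\ip{e_\star}{e_t}+\lambda\max\{F_t-F_{t_0-1},0\}.
\]
Thus $\ip y{e_0}=F_0$ and $\ip y{q_t}=g_t+\lambda_t\eps_t$ for $1\le t\le m$. Bessel's inequality yields $F_0+\sum_{t\le m}(g_t+\lambda_t\eps_t)^2\le\|y\|^2$, which proves (b).
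\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

We average the inequalities of Lemma~\ref{lem:geometry} with weights that depend on the run.

\begin{proof}
Suppose first that $L_k=0$. Part (b) with $\lambda=0$ gives $\sum_tg_t^2\le N$, and then part (a) gives $N\le\sum_{j<k}\eps_jg_j\le\sqrt{(F_k-F_0)N}$. So $N\le F_k-F_0$ and we are done.

Now assume $L_1\ge\dots\ge L_k>0$. Choose $\sigma>0$ so that the numbers $\delta_t=H\sigma/L_t$ sum to one, and let $s_t=\delta_1+\dots+\delta_t$, with $s_0=0$. For $i\in S^\star$, let $t(i)$ be the step at which $i$ is selected, or $k$ if it is never selected. Exchanging the order of summation,
\begin{equation}\label{eq:clock}
\sqrt H\sum_{i\in S^\star}\beta_is_{t(i)}=\sum_{t=1}^k\delta_tL_t=kH\sigma .
\end{equation}

\emph{Averaging (a).} Put $a_t=a(s_t)$ and multiply (a) by $a_{t-1}-a_t\ge0$. These weights sum to one, and concavity gives $a_{t-1}-a_t\le-a'(s_t)\delta_t$. Summing over $t$,
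\begin{equation}\label{eq:avg-a}
N\le\sum_{t=1}^k\big(-H\sigma a'(s_t)\eps_t+a_t\eps_tg_t\big).
\end{equation}

\emph{Averaging (b).} Apply (b) with $\bar\eps=\ell\sigma$. For $1\le t\le k$, put
\[
\nu_t=\lambda_t\ell,\qquad\phi_t=\varphi_{\nu_t}(s_t),\qquad w_t=1-\phi_t^2,
\]
and let $\phi_0=0$. The sequence $\phi_t$ is nondecreasing, with $\phi_k=1$ and $w_k=0$. Multiply (b) by $\phi_{m+1}^2-\phi_m^2$ and sum over $0\le m<k$. This gives
\[
\sum_{t=1}^kw_t(g_t+\lambda_t\eps_t)^2
+\sum_{i\in S^\star}\left(\phi_{t(i)}^2\beta_i^2-2\sigma\sqrt H\,\nu_{t(i)}w_{t(i)}\beta_i\right)
-H\sigma^2\sum_{t=1}^k\nu_t^2w_t\le N .
\]
In the middle sum, use
\begin{equation}\label{eq:tangent}
\phi_{t(i)}^2\beta_i^2\ge2\sigma\sqrt H\,\phi_{t(i)}\beta_i-H\sigma^2
\end{equation}
and $\phi_t-\nu_tw_t=s_t$. By \eqref{eq:clock}, that sum is at least $2kH\sigma^2-kH\sigma^2$. Therefore
\begin{equation}\label{eq:avg-b}
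\sum_{t=1}^k\Big(w_t(g_t+\lambda_t\eps_t)^2+H\sigma^2(1-\nu_t^2w_t)\Big)\le N .
\end{equation}

\emph{Combining the two.} Completing the square gives
\[
2a_t\eps_tg_t-w_t(g_t+\lambda_t\eps_t)^2\le\left(\frac{a_t^2}{w_t}-2\lambda_ta_t\right)\eps_t^2 .
\]
Here $w_t>0$ for $t<k$, and both sides vanish for $t=k$. Subtracting \eqref{eq:avg-b} from twice \eqref{eq:avg-a},
\begin{align*}
N&\le\sum_{t=1}^k\left(-2H\sigma a'(s_t)\eps_t-H\sigma^2(1-\nu_t^2w_t)+\Big(\frac{a_t^2}{w_t}-2\lambda_ta_t\Big)\eps_t^2\right)\\
&=\sum_{t=1}^k\Big(R\eps_t^2-H\sigma^2\,Q_{\lambda_t}(s_t,\eps_t/\sigma)\Big).
\end{align*}
For $t<t_0$ we have $\lambda_t=0$ and $\eps_t/\sigma>\ell$. For $t\ge t_0$ we have $\lambda_t=\lambda$. In both cases \eqref{eq:cert} shows that the value of $Q$ is nonnegative. Hence $N\le R\sum_t\eps_t^2=R(F_k-F_0)$.
\end{proof}

When $\lambda=0$, the proof uses only the leverage scores of $S^\star$, and only through their sum.

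\begin{corollary}
Inequality \eqref{eq:upper1} holds with $h=\frac1k\sum_{i\in S^\star}h_i$, whatever the value of $\mils$.
\end{corollary}

\begin{proof}
Take $H=1+h$ and $\lambda=0$, and redefine $L_t=\sum_{i\notin S_{t-1}}\sqrt{1+h_i}\,\beta_i$. Part (a) of Lemma~\ref{lem:geometry} follows from the bound $(1+h_i)\eps_t^2$ in \eqref{eq:gain}, and part (b) with $\lambda=0$ does not use \eqref{eq:gain}. Replace $H$ by $1+h_i$ in \eqref{eq:tangent} and in the $i$th term on the left of \eqref{eq:clock}. Since $\sum_{i\in S^\star}(1+h_i)=kH$, inequalities \eqref{eq:avg-a} and \eqref{eq:avg-b} are unchanged. Proposition~\ref{prop:all} finishes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Theorem~\ref{thm:upper} is tight up to an additive $O(1/h)$.

\begin{theorem}\label{thm:lower}
Let $h>0$ and let $R<\max\{1+h,\ h+\ln4-\frac{10}{1+h}\}$. There is a problem with $\mils\le h$ on which the greedy algorithm meets no ties and $f(\Sg)/f(S^\star)>R$.
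\end{theorem}

\begin{corollary}
For all $h\ge7$,
\[
h+\ln4-\frac{10}{1+h}\ \le\ \rho(h)\ \le\ h+\ln4-\frac1{100(1+h)} .
\]
\end{corollary}

We describe the construction here and verify it in Appendix~\ref{app:lower}. It is easiest to state as a problem of approximating a target vector by a few vectors from a dictionary. The following lemma converts such a problem into the form of Problem Statement~\ref{problem}.

\begin{lemma}\label{lem:transfer}
Let $H>1$. Let $z$ and the nonzero vectors $W_1,\dots,W_n$ lie in a Euclidean space, with
\begin{equation}\label{eq:riesz}
\sum_ix_i^2\|W_i\|^2\le H\,\Big\|\sum_ix_iW_i\Big\|^2\qquad\text{for all }x\in\mathbb R^n .
\end{equation}
Let $G(S)$ be the squared norm of the projection of $z$ onto $\mathrm{span}\{W_i:i\in S\}$, and assume $G(\{i\})\le1$ for all $i$. Suppose that some $k$-step run of greedy maximization of $G$ has positive gains and returns $U$. Let $|T|=k$, $\eta>0$ and
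\[
R<\frac{1+\eta G(T)}{1+\eta G(U)} .
\]
Then there is a problem with $\mils\le H-1+\eta H$ on which the greedy algorithm meets no ties and $f(\Sg)/f(S^\star)>R$.
\end{lemma}

\paragraph{Parameters.} Fix $H\ge24$ and let $k$ be large. Put
\[
\gamma=\frac1H,\qquad b=\sqrt{H-6},\qquad H'=\frac H{1+5\gamma^2},\qquad\Phi(t)=\int_0^t\frac{x^2}{(1+x)^2}\,dx .
\]
Let $J=\lfloor\gamma k\Phi(1)\rfloor$, and define $\tau_0,\dots,\tau_J\in[0,1]$ by $\Phi(\tau_j)=jH/k$. Starting from $\zeta_1=1$, set for $1\le j\le J$
\[
p_j=\left\lceil b^2\Big(1+\frac1{\tau_j}\Big)^2\right\rceil,\qquad\kappa_j=\frac1{bk\tau_j},\qquad
\zeta_j'=(1+b\kappa_j)\zeta_j,\qquad\zeta_{j+1}=(1-\sqrt{p_j}\,\kappa_j)\zeta_j' .
\]

\paragraph{Dictionary.} Take orthonormal vectors $q_j$ and $q_{j,l}$, for $1\le j\le J$ and $1\le l\le p_j$, together with further orthonormal vectors $D_1,\dots,D_k$. Orthogonally to all of these, take $M=k-J$ unit vectors $u_{J+1},\dots,u_k$ with pairwise inner products $-(1-1/H')/(M-1)$. Their Gram matrix has smallest eigenvalue $1/H'$, attained on the all-ones vector. Define
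\begin{align*}
O_{j,l}&=q_{j,l}-\frac b{\sqrt{p_j}}\,q_j, & \bar O_j&=\frac1{\sqrt{p_j}}\sum_{l=1}^{p_j}O_{j,l},\\
Y_j&=q_j+\sum_{i<j}\kappa_i\bar O_i\quad(j\le J), & Y_j&=u_j+\sum_{i\le J}\kappa_i\bar O_i\quad(J<j\le k).
\end{align*}
The dictionary consists of all $Y_j$, $O_{j,l}$ and $D_l$. The target $z$ is specified by
\[
\ip z{q_j}=\zeta_j,\qquad\ip z{q_{j,l}}=\zeta_j',\qquad\ip z{u_j}=\ip z{D_l}=\zeta_{J+1}.
\]

The good set is $T=\{Y_1,\dots,Y_k\}$. The greedy run begins with a point of $T$. However, each selection of a $Y_j$ makes the decoys $O_{j,1},\dots,O_{j,p_j}$ attractive, and selecting those lowers the gains of the remaining points of $T$. The run is
\begin{equation}\label{eq:order}
Y_1,\ O_{1,1},\dots,O_{1,p_1},\ \ \dots,\ \ Y_J,\ O_{J,1},\dots,O_{J,p_J},\ \ D_1,D_2,\dots
\end{equation}

\section{Illustrative Numerical Example}\label{sec:example}

Table~\ref{tab} evaluates the bounds on $\rho(h)$ at the four values of the MILS that appear in the experiments of \citet{mussmann}. Our upper and lower bounds differ by less than $1/2$ for every $h>0$, and by about $0.01$ at $h=1000$.

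\begin{table}[h]
\centering
\begin{tabular}{rrrrr}
\toprule
$h$ & Earlier lower bound & Theorem~\ref{thm:lower} & Theorem~\ref{thm:upper} & Earlier upper bound\\
\midrule
1 & -- & 2 & 2.442 & 2.542\\
10 & 2.2 & 11 & 11.386 & 11.508\\
100 & 20.2 & 101.287 & 101.387 & 101.501\\
1000 & 200.2 & 1001.376 & 1001.387 & 1001.501\\
\bottomrule
\end{tabular}
\caption{Bounds on $\rho(h)$, rounded outward. The earlier bounds are $(1+h)/5$, for $h\ge4$, and the middle expression in \eqref{eq:old}.}
\label{tab}
\end{table}

\section{Discussion}

The worst-case cost of myopia in Bayesian linear regression is $h+\ln4-\Theta(1/h)$. We have not determined $\rho(h)$ exactly at any fixed $h>0$. In particular, we do not know whether $\rho(h)\le h+\ln4$ also holds for $h<7$, where \eqref{eq:upper1} exceeds that value by at most $1/9$. Our hard instances use large budgets and an ill-conditioned $\Lambda$, which corresponds to test inputs concentrated near one direction. Smaller constants may hold for well-conditioned problems.

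\appendix

\section{Upper Bound Details}\label{app:upper}

By continuity it suffices to check \eqref{eq:cert} for $s<1$. Let $0\le\theta\le\gamma/2$ and $a=a_\theta$, and write
\[
\omega=\frac{1-s}{1+s},\qquad E=2\ln(1+s)-2s\ln2,\qquad x=\frac{a^2}{1-s^2}.
\]
The function $E$ is concave, vanishes at $0$ and $1$, and has derivative $\omega-c$. Hence
\[
0\le E\le c(1-s),\qquad a=1-s+\theta E,\qquad-a'=1+\theta(c-\omega).
\]
With $v=1/(1+s)$, we have
\[
\frac{(c-\omega)^2}4+\frac E{1+s}=(\ln2)^2-2\ln2+v^2-2v\ln v\le(1-\ln2)^2<0.0942,
\]
because $v\le1$ and the derivative $2(v-1-\ln v)$ is nonnegative. Moreover,
\begin{align*}
(a')^2&\le1+2\theta(c-\omega)+2\gamma\theta\,\frac{(c-\omega)^2}4,\\
x&=\omega+\frac{2\theta E}{1+s}+\frac{\theta^2E^2}{1-s^2}\le\omega+2\theta\Big(1+\frac{\theta c}2\Big)\frac E{1+s}.
\end{align*}
Together these give
\begin{equation}\label{eq:basic}
(a')^2+\gamma x\le1+c\gamma+(\gamma-2\theta)(\omega-c)+0.0942\cdot2\gamma\theta\Big(1+\frac{\theta c}2\Big).
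\end{equation}
Finally, put $P=\gamma(R-x)$, so that $Q_0(s,\xi)=1+2a'\xi+P\xi^2$.

\subsection{Proof of Proposition~\ref{prop:all}}

For $\theta=\gamma/2$, the right side of \eqref{eq:basic} is at most
\[
1+c\gamma+0.0942\,(1+c/4)\,\gamma^2\le1+c\gamma+\gamma^2/9=\gamma R .
\]
So $(a')^2\le P$, and $Q_0(s,\xi)\ge(1+a'\xi)^2\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:large}}

Now $\gamma-2\theta=\gamma^2/2$ and $2\theta(1+\theta c/2)\le\gamma$. Since $\gamma R=1+c\gamma-\gamma^2/100$ and $c/2>0.193$, inequality \eqref{eq:basic} gives
\begin{equation}\label{eq:deficit}
(a')^2-P\le\gamma^2\left(\frac\omega2-0.088\right).
\end{equation}

\emph{First condition.} Let $\xi>8/7$. Since $-a'\ge1-0.31\gamma$ and $\gamma\le1/8$, we have $-a'-1/\xi\ge\frac18-0.31\gamma\ge0.69\gamma$. By \eqref{eq:deficit},
\[
\frac{Q_0(s,\xi)}{\xi^2}=\Big(a'+\frac1\xi\Big)^2-\big((a')^2-P\big)\ge\gamma^2(0.69^2-0.412)>0 .
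\]

\emph{Second condition.} Let $\nu=\lambda\ell=0.4\gamma$ and $\mu=\mu_\nu(s)$. Squaring $\varphi_\nu(s)=s+\nu\mu$ gives
\[
1-s^2=\mu(1+2\nu s+\nu^2\mu).
\]
Thus $a^2/\mu=x(1+2\nu s+\nu^2\mu)$ and $\mu\le1-s^2=\omega(1+s)^2$. With $\tilde P=P+2\gamma(\lambda a-\nu sx)$, we get
\[
Q_\lambda(s,\xi)=(1-\nu^2\mu)+2a'\xi+(\tilde P-\gamma x\nu^2\mu)\xi^2 .
\]
The constant term is positive, so it suffices to show that
\[
\Delta:=(1-\nu^2\mu)(\tilde P-\gamma x\nu^2\mu)-(a')^2\ge0 .
\]
Expanding and dropping the nonnegative term $\gamma x\nu^4\mu^2$,
\[
\Delta\ge\big(P-(a')^2\big)+2\gamma(\lambda a-\nu sx)-\nu^2\mu(\tilde P+\gamma x).
\]
For the second term, write $a=(1-s)\alpha$, where $1\le\alpha\le1+\theta c\le1.025$. Then $x=\omega\alpha^2$ and
\[
\lambda a-\nu sx=\gamma\omega\alpha\big(0.35(1+s)-0.4s\alpha\big)\ge\gamma\omega(0.35-0.06s).
\]
For the third term, $\tilde P+\gamma x\le\gamma R+2\gamma\lambda\le17/16$, and so
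\[
\nu^2\mu(\tilde P+\gamma x)\le0.17\gamma^2\omega(1+s)^2 .
\]
Combining these with \eqref{eq:deficit},
\[
\frac\Delta{\gamma^2}\ge0.088+\omega(0.03-0.46s-0.17s^2)=\frac{0.118-0.402s+0.29s^2+0.17s^3}{1+s}.
\]
The numerator is convex on $[0,1]$. At $s=1/2$ it has value $0.01075$ and derivative $0.0155$, so it is at least $0.003$ on $[0,1]$. \qed

\section{Lower Bound Details}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Rescale so that $\|W_i\|^2=H$ for all $i$. This changes neither $G$ nor \eqref{eq:riesz}. The Gram matrix is then $I+K$, where $K\succeq0$ and $K_{ii}=H-1$. Choose $\psi_i\in\mathbb R^n$ with $\ip{\psi_i}{\psi_j}=K_{ij}$, and put
\[
y_i=\sqrt\eta\,\ip z{W_i},\qquad\tilde v_i=(y_i,\psi_i)\in\mathbb R^{1+n},\qquad B_S=I+\sum_{i\in S}\tilde v_i\tilde v_i^\top .
\]
Since $y_i^2=\eta HG(\{i\})$, we have $\|\tilde v_i\|^2\le H-1+\eta H$. Let $f_0(S)=(B_S^{-1})_{11}$. The Schur complement formula and the Woodbury identity give
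\[
1/f_0(S)=1+y_S^\top(I+K_{SS})^{-1}y_S=1+\eta G(S).
\]
So the given run $i_1,\dots,i_k$ is a run of greedy minimization of $f_0$, and $f_0(U)/f_0(T)>R$.

Next we remove ties. Adding a vector $\alpha\tilde v$ to $S$ lowers $f_0$ by
\[
\frac{\alpha^2(B_S^{-1}\tilde v)_1^2}{1+\alpha^2\,\tilde v^\top B_S^{-1}\tilde v},
\]
which is either identically zero or strictly increasing in $\alpha>0$. For $t=k,k-1,\dots,1$ in turn, multiply all vectors other than $\tilde v_{i_1},\dots,\tilde v_{i_t}$ by a factor slightly below one. This makes $i_t$ the unique best choice at step $t$, and the earlier choices remain greedy. If the factor is close enough to one, the later choices remain unique and $f_0(U)/f_0(T)>R$ still holds.

Finally, let $C=\mathrm{diag}(1,\delta,\dots,\delta)$, $\Lambda=C^{-2}$ and $v_i=C^{-1}\tilde v_i$. Then $h_i=\|\tilde v_i\|^2$, and $f(S)=\tr(CB_S^{-1}C)\to f_0(S)$ as $\delta\to0$. The finitely many strict inequalities above therefore hold for $f$ when $\delta>0$ is small. \qed

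\subsection{Analysis of the Construction}

\begin{lemma}\label{lem:construction}
Fix $H\ge24$. For all large $k$, the dictionary of Section~\ref{sec:lower} satisfies the hypotheses of Lemma~\ref{lem:transfer}, with $U$ the first $k$ vectors in \eqref{eq:order}. Moreover,
\begin{align*}
\limsup_{k\to\infty}\frac{G(U)}k&\le C_1:=1-(1-c)\gamma+0.23\gamma^2,\\
\limsup_{k\to\infty}\frac{Hk}{G(T)}&\le C_2:=1+(1-2c)\gamma+9.1\gamma^2 .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Preliminaries.} Direct integration gives $\Phi(1)=\frac12-c<0.114$. The values $\Phi(\tau_j)$ are equally spaced with gap $H/k$. Taking right-endpoint Riemann sums of decreasing integrable functions in the variable $\Phi$, we get, as $k\to\infty$,
\begin{equation}\label{eq:riemann}
\frac1k\sum_{j=1}^J\frac1{\tau_j}\to\gamma\int_0^1\frac{x\,dx}{(1+x)^2}=\frac{\gamma c}2,\qquad
\frac1k\sum_{j:\,0<\tau_j<t}\frac1{\tau_j^2}\to\frac{\gamma t}{1+t}\quad(0<t\le1).
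\end{equation}
Such sums never exceed their integrals, so
\begin{equation}\label{eq:kappa}
k\sum_{j=1}^J\kappa_j^2\le\frac\gamma{2b^2}\le\gamma^2 .
\end{equation}
Since $\Phi(t)\le t^3/3$, we have $\tau_1\ge(3H/k)^{1/3}$. Thus $b\kappa_j\le\sqrt{p_j}\,\kappa_j\le4/(k\tau_1^2)\to0$. Take $k\ge H$ so large that $\sqrt{p_j}\,\kappa_j<1$ for all $j$. Then
\begin{equation}\label{eq:decay}
0<\frac{\zeta_{j+1}}{\zeta_j}\le\exp\big(-(\sqrt{p_j}-b)\kappa_j\big)\le\exp\Big(-\frac1{k\tau_j^2}\Big).
\end{equation}

\emph{Condition \eqref{eq:riesz}.} The $D_l$ are orthonormal and orthogonal to the rest of the dictionary, so we may omit them. Consider $\sum_jx_jY_j+\sum_{j,l}x_{j,l}O_{j,l}$, and let $Z_j=\sum_{i=j}^kx_i$. For $j\le J$, the component of this vector in the span of $q_j,q_{j,1},\dots,q_{j,p_j}$ is
\[
x_jq_j+\sum_l\tilde x_{j,l}O_{j,l},\qquad\tilde x_{j,l}=x_{j,l}+\frac{\kappa_jZ_{j+1}}{\sqrt{p_j}} .
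\]
Its squared norm is
\[
V_j=\Big(x_j-\frac b{\sqrt{p_j}}\sum_l\tilde x_{j,l}\Big)^2+\sum_l\tilde x_{j,l}^2 .
\]
The whole vector has squared norm $V+V'$, where $V=\sum_{j\le J}V_j$ and $V'=\|\sum_{j>J}x_ju_j\|^2$.

By Cauchy--Schwarz, $x_j^2\le(1+b^2)V_j$ for $j\le J$. Hence
\[
\Sigma:=\sum_{j=1}^kx_j^2\le(H-5)V+H'V' .
\]
Also $\sum_lx_{j,l}^2\le2V_j+2\kappa_j^2Z_{j+1}^2$ and $Z_{j+1}^2\le k\Sigma$. So \eqref{eq:kappa} gives $\sum_{j,l}x_{j,l}^2\le2V+2\gamma^2\Sigma$. The norms satisfy $\|O_{j,l}\|^2\le2$ and $\|Y_j\|^2\le1+(1+b^2)\sum_i\kappa_i^2\le1+\gamma^2$. The left side of \eqref{eq:riesz} is therefore at most
\[
(1+5\gamma^2)\Sigma+4V\le\big((1+5\gamma^2)(H-5)+4\big)V+HV'\le H(V+V').
\]

\emph{The order \eqref{eq:order} is greedy.} The gain of a vector $W$ is $\ip z{W^\perp}^2/\|W^\perp\|^2$, where the residual $W^\perp$ is its component orthogonal to the selected vectors. Each prefix of \eqref{eq:order} spans the same space as the corresponding prefix of $q_1,q_{1,1},\dots,q_{J,p_J},D_1,\dots$. So $Y_j$, $O_{j,l}$ and $D_l$ have gains $\zeta_j^2$, $(\zeta_j')^2$ and $\zeta_{J+1}^2$ when they are selected. Every unselected vector has a residual of norm at least one, so it remains to bound the correlations $\ip z{W^\perp}$.
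\begin{itemize}
\item The definitions give $\kappa_i\ip z{\bar O_i}=\zeta_i-\zeta_{i+1}$. Just before $Y_j$ is selected, every unselected $Y_i$ therefore has correlation $\zeta_j$. After $Y_j$ and $l$ of its decoys are selected, that correlation is $\zeta_j'(1-l\kappa_j/\sqrt{p_j})\in[\zeta_{j+1},\zeta_j']$. After $O_{J,p_J}$ it stays at $\zeta_{J+1}$.
\item Before $Y_i$ is selected, $O_{i,l}$ has correlation $\zeta_i(1+b\kappa_i-b/\sqrt{p_i})\in[0,\zeta_i]$. Afterwards it has correlation $\zeta_i'$ until it is selected.
\item An unselected $D_l$ has correlation $\zeta_{J+1}$.
\end{itemize}
Since $\zeta_j$ decreases in $j$ and $\zeta_j\le\zeta_j'$, each vector in \eqref{eq:order} has maximal gain when it is selected. In particular, every singleton has $G\le\zeta_1^2=1$.

\emph{The value of $U$.} As $\Phi'$ is increasing, $H/k\le(\tau_j-\tau_{j-1})(1+1/\tau_j)^{-2}$. Thus
\[
1+p_j\le H(1+1/\tau_j)^2\le k(\tau_j-\tau_{j-1}),
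\]
and $O_{j,p_j}$ is selected no later than step $k\tau_j$. By \eqref{eq:riemann} and \eqref{eq:decay}, for fixed $t\in(0,1]$ the gain at step $\lceil kt\rceil$ is at most $\exp(-2\gamma t/(1+t))+o(1)$. The gains are uniformly bounded, so
\[
\limsup_{k\to\infty}\frac{G(U)}k\le\int_0^1e^{-2\gamma t/(1+t)}\,dt\le1-2(1-\ln2)\gamma+2\Phi(1)\gamma^2\le C_1 .
\]

\emph{The value of $T$.} Let $W=\sum_jx_jY_j$, where $x_j=1/M$ for $j>J$ and $x_j=b\kappa_jZ_{j+1}$ for $j=J,\dots,1$. Then $Z_{J+1}=1$, and \eqref{eq:riemann} gives
\[
Z_1=\prod_{j=1}^J\Big(1+\frac1{k\tau_j}\Big)\to e^{\gamma c/2}.
\]
For this vector, $V_j=\kappa_j^2Z_{j+1}^2\le\kappa_j^2Z_1^2$ and $V'=1/(H'M)$. Since $\ip z{Y_j}=1$ for every $j$, we have $G(T)\ge Z_1^2/\|W\|^2$. Using \eqref{eq:kappa} and $M/k\to1-\gamma\Phi(1)$,
\[
\limsup_{k\to\infty}\frac{Hk}{G(T)}\le\frac1{2b^2}+(1+5\gamma^2)\,\frac{e^{-\gamma c}}{1-\gamma\Phi(1)} .
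\]
For $\gamma\le1/24$, we have
\[
\frac1{2b^2}=\frac\gamma{2(1-6\gamma)}\le\frac\gamma2+4\gamma^2,\qquad
\frac{e^{-\gamma c}}{1-\gamma\Phi(1)}\le1-\big(c-\Phi(1)\big)\gamma+\frac{\gamma^2}{10}\le1,
\]
where the second estimate follows from $e^{-\gamma c}\le1-\gamma c+\gamma^2c^2/2$. Since $\Phi(1)=\frac12-c$, the total is at most $C_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We apply Lemma~\ref{lem:transfer} with $\eta=k^{-1/2}$ and with $H>1$ slightly below $1+h$. For large $k$, the resulting problem has $\mils\le h$.

Suppose first that $R<1+h$, and take $H>R$. Let the dictionary consist of orthonormal vectors $D_1,\dots,D_k$ and, orthogonally to them, unit vectors $u_1,\dots,u_k$ with pairwise inner products $-(1-1/H)/(k-1)$. The Gram matrix has smallest eigenvalue $1/H$, so \eqref{eq:riesz} holds. Let $z$ have inner product $1$ with every vector of the dictionary. Then $U=\{D_1,\dots,D_k\}$ is a greedy run with $G(U)=k$, while $T=\{u_1,\dots,u_k\}$ has $G(T)=Hk$. The ratio in Lemma~\ref{lem:transfer} tends to $H>R$.

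Otherwise $1+h\le R<h+\ln4-10/(1+h)$, which forces $1+h>10/c>25$. Take $H\ge24$ close enough to $1+h$ that $H+c-10\gamma>R$, and use the dictionary of Section~\ref{sec:lower}. Multiplying out gives $C_1C_2\le1-c\gamma+10\gamma^2$. By Lemma~\ref{lem:construction},
\[
\liminf_{k\to\infty}\frac{1+\eta G(T)}{1+\eta G(U)}\ge\frac H{C_1C_2}\ge H(1+c\gamma-10\gamma^2)=H+c-10\gamma>R .
\]
In both cases Lemma~\ref{lem:transfer} gives the required problem for large $k$. \qed

\end{document}
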